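\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Minimax Characterization of Balance in Covariate Adaptive Randomization: Feature Maps Are Necessary and the Shift Is Not}
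\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate adaptive randomization (CAR) keeps the imbalance of specified features bounded in probability.
Other covariates are left unbalanced and, under unequal allocation, may be shifted.
We ask which families of covariates can be balanced by any procedure at all.
We consider two treatments and i.i.d.\ units, and allow procedures that are non-Markovian, deterministic, shifted, or informed of the covariate distribution.
We prove that, outside a set of arbitrarily small probability, all covariates that a procedure balances are linear functionals of one bounded feature map into a Hilbert space.
We then determine, for every family and every sample size $n$, the smallest bound that each imbalance in the family can be made to obey with sufficiently high probability, on average over enrollment, under the least favorable distribution.
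Up to constants depending only on the allocation ratio and the probability level, it is the largest $\gamma_2$ factorization norm of $n$ members of the family.
A procedure without shift attains this order when $n$ and the distribution are known.
For pointwise separable families of finite norm, it needs to know neither.
Consequently, under a density on $[0,1]^p$, all functions of H\"older smoothness $s$ can be balanced if and only if $s>p/2$.
Combined with a recent theorem on Schur multipliers, the result also shows that, on finite covariate spaces, the subgroup families with bounded minimax imbalance are exactly the signed sums of margins of boundedly many factors.
\end{abstract}
\textbf{Keywords:} Covariate Adaptive Randomization, Covariate Balance, Shift Problem, Feature Map, Factorization Norm

\section{Introduction}

Covariate adaptive randomization (CAR) assigns units to treatments one at a time so that the treatment groups remain comparable.
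Let $X_i$ be the baseline covariates of the $i$th unit, $T_i\in\{0,1\}$ its assignment, and $\rho$ the targeted allocation ratio.
The imbalance of a function $f$ of the covariates is
\begin{equation}\label{eq_imbalance}
\Lambda_n(f)=\sum_{i=1}^n (T_i-\rho)f(X_i).
\end{equation}
Complete randomization gives imbalances of order $\sqrt n$.
The central guarantee in the theory of CAR is $\Lambda_n(f)=O_P(1)$.
It has been established for strata (\cite{huhu}), for the margins used in Pocock and Simon's minimization (\cite{ps,huzhang}), and for finite-dimensional feature maps (\cite{ma}).

Covariates outside the specified features can behave poorly.
Under unequal allocation, their expected imbalance may grow linearly in $n$.
This is the shift problem of Liu, Hu and Ma (\cite{liu}).
Fang and Ma (\cite{fangma}) placed CAR in a general non-Markovian framework, gave a sufficient condition for $O_P(1)$ balance, and eliminated the shift.
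Their argument is that balance imposes linear equations on the long-run allocation probability, and that these equations force it to equal $\rho$ when the allocation function has few enough degrees of freedom.
Zhang (\cite{zhang}) and Tao and Zhang (\cite{taozhang2}) gave procedures that also avoid variance inflation, and a diverging number of features is treated in (\cite{taozhang1}).

The argument of Fang and Ma suggests a complementary route.
Instead of restricting the allocation function, one could impose more equations, by balancing so many covariates that no room is left for a shift.
This raises a basic question about their framework.
Which families of covariates can be balanced when the procedure is completely unrestricted, and does the answer change if the shift is forbidden?
Sufficient conditions for particular procedures cannot decide this, since an unrestricted procedure need not have a feature map, an imbalance measure or an invariant probability.

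In Section \ref{sec_necessity}, we show that a feature map is nevertheless always present.
Fix any procedure and any distribution of the i.i.d.\ covariates.
Theorem \ref{thm_structure} states that, outside a set of arbitrarily small probability, every $f$ with $\Lambda_n(f)=O_P(1)$ has the form $f(x)=\ip{u_f}{\phi(x)}$ for one bounded map $\phi$ into a Hilbert space.
No moment condition is placed on the covariates or on the imbalances.
Thus there is no covariance matrix from which to build $\phi$, and this is the main difficulty.
We obtain $\phi$ from an entropy inequality and a commutation identity.

In Section \ref{sec_procedure}, we show that the condition is sharp.
For a family $\cG$, let $\gamma_n(\cG)$ be the largest factorization norm of $n$ of its members.
Theorem \ref{thm_minimax} states that the minimax imbalance, defined in \eqref{eq_minimax} through a sufficiently high quantile, is of exact order $\gamma_n(\cG)$ for every $\cG$ and every $n$.
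The lower bound covers all procedures.
The upper bound is attained by a procedure that knows $n$ and the distribution, and that treats each unit with probability exactly $\rho$ given all covariates.
Hence allowing the shift improves the minimax imbalance by at most a constant factor.
If $\sup_n\gamma_n(\cG)<\infty$ and $\cG$ is pointwise separable, one such procedure works for all $n$ and all distributions.

In Section \ref{sec_applications}, we apply these results.
For continuous covariates, we find the exact smoothness that permits balance.
For kernels with uniformly bounded eigenfunctions, we find the exact eigenvalue condition under which the whole imbalance vector can be $O_P(1)$.
For discrete covariates, we show that marginal balance is, up to signed sums, the only kind of subgroup balance with a minimax bound independent of the number of strata.
This last result relies on a theorem of Beke, Goh, Hatami, Jaffe and Naylor (\cite{beke}).

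The closest earlier work lies in discrepancy theory.
Matou\v{s}ek, Nikolov and Talwar (\cite{mnt}) showed that the factorization norm determines hereditary discrepancy, a non-sequential quantity, up to logarithmic factors.
Lower bounds for sequential balancing of particular families appear in (\cite{bjss}).
Cytrynbaum (\cite{cyt}) proved lower bounds on mean squared imbalance over smoothness classes, for designs with assignment probability $1/2$.
Bounds on a second moment or on a maximum do not exclude $O_P(1)$ balance of each covariate.
To our knowledge, the converse theorems here are the first that do so for arbitrary families and arbitrary procedures.

On the constructive side, sequential vector balancing was developed in (\cite{als,lss,krr,adenali}), and was applied to kernels and to experiments in (\cite{dm,arbour}).
The procedure of Subsection \ref{subsec_procedure} is assembled from known parts: the sign rule of Aden-Ali (\cite{adenali}), the binary rounding of Lov\'asz, Spencer and Vesztergombi (\cite{lsv}), and the augmented covariates of Harshaw et al.\ (\cite{harshaw}).
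Our contributions are the converse theorems, the choice of feature map that matches them at every $n$, and their consequences.

Section \ref{sec_framework} sets up the framework, Sections \ref{sec_necessity}--\ref{sec_applications} state the results, and Section \ref{sec_discussion} discusses what remains open.
The proofs are in the appendices.

\subsection*{Notation}

We write $\rho_*=\min\{\rho,1-\rho\}$, and $\I_A$ for the indicator of $A$.
The norm and inner product of a Hilbert space, such as the sequence space $\ell^2$, are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$.
The norm of $L^2(\Gamma)$ is $\|\cdot\|_\Gamma$.
Differential entropy, mutual information and Kullback--Leibler divergence are $H(\cdot)$, $I(\cdot\,;\cdot)$ and $\KL(\cdot\,\|\,\cdot)$, with natural logarithms.
For $\epsilon\in(0,1)$, put
\[
\eta(\epsilon)=e^{-2/\epsilon}/12,\qquad \eta_0=\eta(1/2),\qquad \delta_0=\eta_0^2 .
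\]

\section{General Framework of the Randomization Procedure}\label{sec_framework}

\subsection{General Framework}

The baseline covariates take values in a standard Borel space $\cX$ and have distribution $\Gamma$.
A \emph{covariate} is any measurable $f:\cX\to\R$.
The ratio $\rho\in(0,1)$ is fixed, and $\Lambda_0(f)=0$.
A \emph{procedure} is any way of generating assignments that satisfies the following assumption.

\begin{assumption}\label{ass}
There is a filtration $\{\mathcal F_n\}_{n\ge0}$ such that, for every $n\ge1$, the pair $(X_n,T_n)$ is $\mathcal F_n$-measurable, and $X_n$ has distribution $\Gamma$ and is independent of $\mathcal F_{n-1}$.
\end{assumption}

This includes the framework of (\cite{fangma}).
The assignment may depend on $\Gamma$, on the whole history and on earlier responses, and it may be deterministic.

A procedure \emph{balances} $f$ if $\Lambda_n(f)=O_P(1)$.
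It balances a family $\cG$ \emph{uniformly} if
\[
\lim_{M\to\infty}\ \sup_{f\in\cG}\ \sup_n P(|\Lambda_n(f)|>M)=0 .
\]
A procedure is \emph{exact} if it uses only the baseline covariates and independent random numbers, and $P(T_n=1\mid X_1,X_2,\dots)=\rho$ for all $n$.
An exact procedure has no shift, because $\E\sum_{i\le n}(T_i-\rho)Y_i=0$ for every integrable additional covariate $Y$ and every $n$.

For a trial with $n$ units, define the average exceedance probability
\[
q_n(f,M)=\frac1n\sum_{k=1}^nP(|\Lambda_k(f)|>M)
\]
and the \emph{minimax imbalance}
\begin{equation}\label{eq_minimax}
M_n(\cG,\delta)=\inf\Big\{M>0:\ \text{for every $\Gamma$, some procedure has }\sup_{f\in\cG}q_n(f,M)\le\delta\Big\}.
\end{equation}
The supremum over $f$ is outside the probability.
A lower bound on $M_n$ therefore also applies to simultaneous control of the family.

\subsection{Feature Maps and the Factorization Norm}

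For $A\subset\cX$, let $\gamma(\cG;A)$ be the infimum of all $C$ for which there are vectors $\phi(x)$ and $u_f$ in some Hilbert space with
\[
f(x)=\ip{u_f}{\phi(x)},\qquad \|\phi(x)\|\le1,\qquad \|u_f\|\le C\qquad(f\in\cG,\ x\in A).
\]
This is the $\gamma_2$ factorization norm of the array $(f(x))$.
Put $\gamma(\cG)=\gamma(\cG;\cX)$ and
\[
\gamma_n(\cG)=\sup\{\gamma(\cG'):\cG'\subset\cG,\ |\cG'|\le n\}.
\]
By Lemma \ref{lem_gamma}, $\gamma(\cG)=\sup_n\gamma_n(\cG)$.
Indicators of disjoint strata have $\gamma\le1$, and the margins of $L$ factors have $\gamma\le\sqrt L$.
The unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one has $\gamma\le1$.

We call $\cG$ \emph{pointwise separable} if each member is the pointwise limit of a sequence from a fixed countable subfamily.
This condition is needed only for measurability.

\section{The Necessity of Feature Maps}\label{sec_necessity}

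\subsection{Necessity under a Fixed Sample Size}

All of our lower bounds follow from one finite-sample statement.

\begin{theorem}\label{thm_finite}
Suppose Assumption \ref{ass} holds.
Let $\epsilon\in(0,1)$, $\eta=\eta(\epsilon)$ and $M,b>0$.
Suppose the covariates $f_1,\dots,f_m$ satisfy
\[
\max_{j\le m}q_n(f_j,M)\le\eta^2\qquad\text{for some } n\ge m\log\Big(\frac{\pi}{\eta}+\frac{\pi b}{M}\Big).
\]
Then there is a measurable set $A$ such that
\[
\Gamma(A)\ge1-\epsilon-\Gamma\big(\max_j|f_j|>b\big)
\qquad\text{and}\qquad
\gamma(\{f_1,\dots,f_m\};A)\le\frac{M}{\rho_*\eta}.
\]
\end{theorem}

The bound on $\gamma$ does not depend on $m$, on $\Gamma$ or on the procedure.

\begin{remark}
The proof has two parts.
An assignment carries at most one bit, so the imbalance vector holds only a bounded amount of information about the current unit, both before and after it is assigned.
Hence, for most $x$, the law of the imbalance vector overlaps its translate by the step that $x$ produces.
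Next, translation and multiplication by a character commute up to a phase, and here the phase is proportional to $f_j(x)$.
Balance and overlap express this phase through two arrays of small factorization norm, and a power series recovers $f_j(x)$.
The first part is in the spirit of the entropy method for random walks on groups (\cite{kv}).
A second-moment link between overlap under translations and factorization norms appears in differential privacy (\cite{nt}).
\end{remark}

\subsection{Necessity for All Balanced Covariates}

\begin{theorem}\label{thm_structure}
Fix any $\Gamma$ and any procedure satisfying Assumption \ref{ass}.
For every $\epsilon\in(0,1)$, there are a measurable set $A$ with $\Gamma(A)\ge1-\epsilon$ and a measurable map $\phi:\cX\to\ell^2$ with $\|\phi\|\le1$ such that every balanced covariate $f$ satisfies
\[
f(x)=\ip{u_f}{\phi(x)}\qquad\text{for $\Gamma$-a.e. }x\in A
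\]
for some $u_f\in\ell^2$.
For each uniformly balanced family $\cG$, one can take $\sup_{f\in\cG}\|u_f\|<\infty$.
\end{theorem}

\begin{remark}
The exceptional set cannot be removed while keeping $\phi$ bounded, because unbounded sub-exponential covariates can be balanced (\cite{fangma}).
\end{remark}

\section{Randomization Procedures without the Shift}\label{sec_procedure}

\subsection{Randomization Procedure for a Given Feature Map}\label{subsec_procedure}

We use the following consequence of Theorem 1 of Aden-Ali (\cite{adenali}).
Appendix \ref{app_procedure} recalls the rule and checks that it applies in a Hilbert space.

\begin{lemma}\label{lem_walk}
There is a sequential randomized rule that gives signs $\sigma_i\in\{-1,1\}$ to any fixed sequence $v_1,v_2,\dots$ in the unit ball of a separable real Hilbert space so that, for all $n$ and $u$,
\[
\E\exp\Big(\sum_{i\le n}\sigma_i\ip{u}{v_i}\Big)\le\exp(9\|u\|^2/2).
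\]
\end{lemma}

Let $\phi:\cX\to\ell^2$ be measurable with $\|\phi\|\le1$, and let $\mathbf e_n$ be the $n$th coordinate vector of $\ell^2$.
Start independent copies $1,2,\dots$ of the rule in Lemma \ref{lem_walk}.
The \emph{$\phi$-procedure} assigns the $n$th unit as follows.
\begin{enumerate}
\item Set $v_n=(\phi(X_n),\mathbf e_n)/\sqrt2$ and $k_n=1+\lceil\log_2n\rceil$.
\item Round $\rho$ to an adjacent multiple $r$ of $2^{-k_n}$, independently at random, so that $\E r=\rho$.
\item For $k=k_n,k_n-1,\dots,1$ in turn, if $r$ is an odd multiple of $2^{-k}$, submit $v_n$ to copy $k$, receive a sign $\sigma$, and replace $r$ by $r+2^{-k}\sigma$.
\item Set $T_n=r$.
\end{enumerate}
After stage $k$, the number $r$ is a multiple of $2^{-k+1}$ in $[0,1]$.
Thus $T_n\in\{0,1\}$.

\subsection{Properties of the Randomization Procedure}

\begin{theorem}\label{thm_procedure}
The $\phi$-procedure is exact.
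For all fixed $x_1,\dots,x_n\in\cX$, $y_1,\dots,y_n\in\R$ and $u\in\ell^2$, put $Q=\|u\|^2+\sum_{i\le n}(y_i-\ip{u}{\phi(x_i)})^2$.
When the procedure is run on $x_1,\dots,x_n$,
\begin{equation}\label{eq_ridge}
\E\exp\Big(\lambda\sum_{i\le n}(T_i-\rho)y_i\Big)\le e^{4\lambda^2Q}\quad(\lambda\in\R),
\qquad
\E\Big(\sum_{i\le n}(T_i-\rho)y_i\Big)^2\le8Q .
\end{equation}
Suppose further that the functions $\ip{u}{\phi}$, $u\in\ell^2$, are dense in $L^2(\Gamma)$, and that $(X_i,Y_i,Z_i)$ are i.i.d.\ with $\E Y^2+\E Z^2<\infty$.
Then
\begin{equation}\label{eq_clt}
\frac1{\sqrt n}\sum_{i\le n}\big[(T_i-\rho)Y_i+Z_i-\E Z\big]\xrightarrow{d}
\mathcal N\big(0,\ \rho(1-\rho)\E\var(Y\mid X)+\var Z\big).
\end{equation}
\end{theorem}

\begin{remark}
Density can be arranged for all $\Gamma$ at once.
Take a countable algebra $\{B_k\}_{k\ge1}$ generating the Borel sets, and replace $\phi$ by $(\phi,(2^{-k}\I_{B_k})_k)/\sqrt2$.
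The variance in \eqref{eq_clt} is never larger than under complete randomization.
\end{remark}

\subsection{Characterization of Covariate Balance}

The next theorem is the main quantitative result.

\begin{theorem}\label{thm_minimax}
There is a constant $c_\rho>0$, depending only on $\rho$, such that for every family $\cG$ of covariates, every $n\ge1$ and every $\delta\in(0,\delta_0]$,
\[
c_\rho\,\gamma_n(\cG)\ \le\ M_n(\cG,\delta)\ \le\ 31\,\delta^{-1/2}\,\gamma_n(\cG).
\]
More precisely, if $\gamma_n(\cG)<\infty$, then for every $\Gamma$ there is a feature map $\phi$, depending on $\cG$, $\Gamma$ and $n$, whose $\phi$-procedure is exact and satisfies $\E\Lambda_k(f)^2\le31^2\gamma_n(\cG)^2$ for all $f\in\cG$ and $k\le n$.
\end{theorem}

\begin{corollary}\label{cor_equivalence}
For a pointwise separable family $\cG$, the following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item For some $\rho\in(0,1)$, $\sup_nM_n(\cG,\delta_0)<\infty$.
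\item $\gamma(\cG)<\infty$.
\item For every $\rho\in(0,1)$, there are one exact procedure and a constant $C>0$ such that
$P(|\Lambda_n(f)|>M)\le2\exp\{-M^2/(16C^2)\}$ for all $\Gamma$, $n$, $M>0$ and $f\in\cG$.
\end{enumerate}
Any positive $C\ge\gamma(\cG)$ can be used in (C).
\end{corollary}

Statement (A) concerns one quantile at one allocation ratio, and its procedures may be shifted and tailored to $n$ and $\Gamma$.
It nevertheless implies sub-Gaussian balance at every ratio, without shift and without such knowledge.
For a single distribution, we obtain an equivalence after trimming.

\begin{corollary}\label{cor_trim}
Fix $\Gamma$, $\rho$ and a family $\cG$.
The following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item For every $\epsilon>0$, there is a measurable set $A$ with $\Gamma(A)\ge1-\epsilon$ such that some procedure balances $\{f\I_A:f\in\cG\}$ uniformly.
\item The same holds with exact procedures.
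\item There is a measurable, possibly unbounded, $\phi:\cX\to\ell^2$ such that each $f\in\cG$ equals $\ip{u_f}{\phi}$ $\Gamma$-a.e., with $\|u_f\|\le1$.
\end{enumerate}
\end{corollary}

\section{Applications to Covariate Balance}\label{sec_applications}

\subsection{Balance Continuous Covariates}

In the following cases, the answer is sharp for a single distribution and needs no trimming.
Let $C^s$ be the H\"older space on $[0,1]^p$, with the convention that $s=1$ gives the Lipschitz functions.

\begin{theorem}\label{thm_smooth}
Suppose $\Gamma$ is a distribution on $[0,1]^p$ with a nonzero absolutely continuous part, and let $s>0$.
There is a procedure that balances every $f\in C^s$ if and only if $s>p/2$.
In that case, the procedure can be chosen exact and independent of $\Gamma$.
\end{theorem}

Thus all Lipschitz functions of one continuous covariate can be balanced together, but those of two cannot.
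The next theorem treats infinitely many features.

\begin{theorem}\label{thm_kernel}
Let $e_1,e_2,\dots$ be orthonormal in $L^2(\Gamma)$, with $\sup_{k,x}|e_k(x)|<\infty$.
\begin{enumerate}[label=(\roman*)]
\item For positive numbers $b_k$, some procedure balances $\{e_k/b_k\}$ uniformly if and only if $\sum_kb_k^{-2}<\infty$.
\item Let $\lambda_k>0$ with $\sum_k\lambda_k<\infty$, and let $\phi=(\sqrt{\lambda_k}\,e_k)_k$.
Some procedure achieves $\|\sum_{i\le n}(T_i-\rho)\phi(X_i)\|=O_P(1)$ if and only if $\sum_k\sqrt{\lambda_k}<\infty$.
\end{enumerate}
In both parts, an exact procedure suffices when the series converges.
\end{theorem}

Part (ii) concerns the imbalance vector of (\cite{ma,fangma}) for a kernel with eigenvalues $\lambda_k$.
When $\lambda_k=k^{-2}$, the feature map is bounded and all of its linear functionals can be balanced together.
Yet no procedure keeps the imbalance vector bounded in probability.

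\begin{example}[Distribution Functions]
Let $\cG$ consist of the indicators of the orthants $\{x:x_1\le t_1,\dots,x_p\le t_p\}$ in $\R^p$.
The triangular zero--one matrix of order $m\ge2$ has factorization norm of order $\log m$, and this norm is multiplicative under tensor products (\cite{mnt}).
Any $n$ orthants belong to a grid with $n$ cutpoints per axis, and a grid with $\lfloor n^{1/p}\rfloor$ cutpoints per axis has at most $n$ orthants.
By Theorem \ref{thm_minimax}, $M_n(\cG,\delta)$ is of exact order $(\log n)^p$ for fixed $p$, $\rho$ and $\delta\le\delta_0$.
\end{example}

\subsection{Balance Discrete Covariates}

Let $\cX$ be finite.
A \emph{factor} is a partition of $\cX$, and a \emph{margin} of the factor is one of its cells or the empty set.
A family $\cG$ of indicators of subgroups is \emph{generated by $L$ factors} if there are $L$ factors such that each $f\in\cG$ can be written as
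\[
f=\sum_{l=1}^L\pm\,\I_{B_l(f)},\qquad\text{where $B_l(f)$ is a margin of the $l$th factor.}
\]

\begin{theorem}\label{thm_margins}
For every $\rho\in(0,1)$ and $M<\infty$, there is an integer $L(\rho,M)$ with the following property.
On any finite $\cX$, every family $\cG$ of indicators with $\sup_nM_n(\cG,\delta_0)\le M$ is generated by $L(\rho,M)$ factors.
Conversely, if $\cG$ is generated by $L$ factors, then statement (C) of Corollary \ref{cor_equivalence} holds with $C=L$.
\end{theorem}

The number $L(\rho,M)$ depends neither on the number of strata nor on the number of subgroups.
The factors need not be the recorded baseline variables.
In this sense, the marginal balance that Pocock and Simon (\cite{ps}) took as their target is the most general form of subgroup balance with a distribution-free bound.

\section{Discussion}\label{sec_discussion}

Feature maps entered the theory of CAR as a way of constructing procedures.
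The results above show that they are also forced by $O_P(1)$ balance, outside a set of arbitrarily small probability.
Their norm gives the minimax imbalance at every sample size, and that order is attained without shift.

Several questions remain.
First, for a fixed $\Gamma$ and a general family, our equivalence involves trimming.
Common units can offset rare units with large features, so an untrimmed criterion must depend on how often each kind arrives.
Second, when $\gamma_n(\cG)\to\infty$, our optimal feature map uses $\Gamma$, and we do not know whether it can always be learned at a constant cost.
Third, we have not shown that the $\phi$-procedure keeps its allocation probabilities, conditional on the history, away from zero and one, as is required in (\cite{fangma}).
The lower bounds hold with or without that requirement.
Finally, the constants, including the small level $\delta_0$, are not optimized and are not intended for planning a trial.

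\appendix

\section{Proofs for the Necessity of Feature Maps}

The standard properties of $\gamma$ used below are collected in Lemma \ref{lem_gamma}.

\subsection{Proof of Theorem \ref{thm_finite}}

\textbf{A Smoothed Imbalance Vector}

Write $\mathbf f=(f_1,\dots,f_m)$, $t=\eta/M$ and $K=\lceil tb\rceil$.
The condition on $n$ gives $n\ge2$ and
\begin{equation}\label{eq_n}
n\ge m\log(\pi K/\eta).
\end{equation}
Let $\mathbb T=(\R/2\pi K\mathbb Z)^m$, with Lebesgue measure.
Take $N$ uniform on $\{0,\dots,n-1\}$ and $\zeta$ uniform on $[-\eta,\eta]^m$, independent of each other and of the trial.
Put $(X,T)=(X_{N+1},T_{N+1})$, and define the $\mathbb T$-valued variables
\[
W=t\Lambda_N(\mathbf f)+\zeta,\qquad W'=t\Lambda_{N+1}(\mathbf f)+\zeta=W+a(X,T),
\]
where $a(x,\tau)=t(\tau-\rho)\mathbf f(x)$.
Let $p$ and $p'$ be their densities, and let $p_{x,\tau}$ be the conditional density of $W$ given $(X,T)=(x,\tau)$.
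Let $p^{(k)}$ be the density of $t\Lambda_k(\mathbf f)+\zeta$ on $\mathbb T$.
All these densities are bounded by $(2\eta)^{-m}$.
Their entropies therefore lie in $[m\log(2\eta),\,m\log(2\pi K)]$.

\medskip\noindent\textbf{Entropy Bound}

By Assumption \ref{ass}, $X$ has distribution $\Gamma$ and is independent of $W$.
Since $T$ is binary,
\begin{equation}\label{eq_info1}
I((X,T);W)=I(T;W\mid X)\le\log2 .
\end{equation}
Given $(X,T)$, the variable $W'$ is a translate of $W$, so the two have the same conditional entropy.
Hence
\begin{equation}\label{eq_info2}
I((X,T);W')=I((X,T);W)+H(p')-H(p).
\end{equation}
Let $\bar p$ be the average of $p^{(1)},\dots,p^{(n-1)}$.
Then
\[
p=(1-1/n)\bar p+p^{(0)}/n,\qquad p'=(1-1/n)\bar p+p^{(n)}/n .
\]
The entropy of a mixture of two densities is at least the weighted average of their entropies, and exceeds it by at most $\log2$.
With \eqref{eq_n}, this gives
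\[
H(p')-H(p)\le\log2+\frac{H(p^{(n)})-H(p^{(0)})}{n}\le\log2+1 .
\]
By \eqref{eq_info1} and \eqref{eq_info2}, the two mutual informations sum to at most $3\log2+1<4$.

\medskip\noindent\textbf{Overlap under Translation}

Put $\psi=\sqrt p$ and $\psi'=\sqrt{p'}$, which are unit vectors in $L^2(\mathbb T)$.
Define
\[
c(x,\tau)=\int_{\mathbb T}\psi(w)\,\psi'(w+a(x,\tau))\,dw\in[0,1].
\]
This is a continuous function of $a(x,\tau)$, so it is measurable.
Restricting the integral to $\{p_{x,\tau}>0\}$ and applying Jensen's inequality under $p_{x,\tau}$ gives
\[
-2\log c(x,\tau)\le\KL(p_{x,\tau}\,\|\,p)+\KL\big(p_{x,\tau}\,\|\,p'(\cdot+a(x,\tau))\big).
\]
The expectation of the right side at $(X,T)$ is the sum of the two mutual informations.
Thus $c(x)=\max_\tau c(x,\tau)$ satisfies $\E[-\log c(X)]\le2$.
By Markov's inequality, the set
\[
A=\{x:\ c(x)\ge e^{-2/\epsilon},\ \max_j|f_j(x)|\le b\}
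\]
has the required probability.
For $x\in A$, choose a maximizing $\tau$, and write $s_x=\tau-\rho$ and $a_x=ts_x\mathbf f(x)$.
Then $\rho_*\le|s_x|\le1$ and $c(x)\ge12\eta$.

\medskip\noindent\textbf{Factorization of the Phases}

For $j\le m$ and $k\in\{1,\dots,K\}$, consider the character $\chi_{jk}(w)=\exp(\mathrm ikw_j/K)$ of $\mathbb T$.
We have $P(|\Lambda_{N+1}(f_j)|>M)=q_n(f_j,M)\le\eta^2$.
The same bound holds for $\Lambda_N(f_j)$, because $\Lambda_0=0$.
Outside the corresponding event, the character is within $2\eta$ of one.
Therefore
\begin{equation}\label{eq_character}
\|(\chi_{jk}-1)\psi\|^2=\E|\chi_{jk}(W)-1|^2\le4\eta^2+4\eta^2\le(3\eta)^2,
\end{equation}
and likewise for $\psi'$.
Define two complex arrays, with rows $(j,k)$ and columns $x\in A$, by
\begin{align*}
U_{jk}(x)&=\frac1{c(x)}\int_{\mathbb T}(\chi_{jk}(w)-1)\psi'(w)\,\psi(w-a_x)\,dw,\\
V_{jk}(x)&=\frac1{c(x)}\int_{\mathbb T}(\chi_{jk}(w)-1)\psi(w)\,\psi'(w+a_x)\,dw .
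\end{align*}
Each entry is the inner product of a vector depending only on the row and a vector depending only on the column.
By \eqref{eq_character}, the row vectors have norm at most $3\eta$.
The column vectors have norm $1/c(x)\le1/(12\eta)$.
Hence $\gamma(U),\gamma(V)\le1/4$.

The substitution $w\mapsto w+a_x$ gives the commutation identity
\[
\int\chi_{jk}(w)\psi'(w)\psi(w-a_x)\,dw=\chi_{jk}(a_x)\int\chi_{jk}(w)\psi(w)\psi'(w+a_x)\,dw .
\]
After division by $c(x)$, it reads $1+U_{jk}(x)=\chi_{jk}(a_x)(1+V_{jk}(x))$.
Define, with entrywise powers,
\[
B=\log(1+U)-\log(1+V)=\sum_{r\ge1}\frac{(-1)^{r-1}}r(U^r-V^r).
\]
By Lemma \ref{lem_gamma}, $\gamma(B)\le2\sum_{r\ge1}4^{-r}/r<1$.
Moreover, $\chi_{jk}(a_x)=\exp B_{jk}(x)$.

\medskip\noindent\textbf{Recovery of the Covariates}

Fix $j$ and $x\in A$, and put $\theta_k=kts_xf_j(x)/K$.
We have shown that
\[
\theta_k-\Imag B_{jk}(x)\in2\pi\mathbb Z,\qquad|\Imag B_{jk}(x)|\le1\qquad(1\le k\le K).
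\]
Also, $\theta_0=0$ and $|\theta_k-\theta_{k-1}|\le tb/K\le1$.
If $|\theta_{k-1}|\le1$, then $|\theta_k-\Imag B_{jk}(x)|\le3<2\pi$, so $\theta_k=\Imag B_{jk}(x)$ and $|\theta_k|\le1$.
Induction up to $k=K$ yields
\[
f_j(x)=\frac{\Imag B_{jK}(x)}{ts_x}\qquad(j\le m,\ x\in A).
\]
The denominator depends only on the column and has modulus at least $t\rho_*$.
Lemma \ref{lem_gamma} now gives $\gamma(\{f_1,\dots,f_m\};A)\le1/(t\rho_*)=M/(\rho_*\eta)$. \qed

\subsection{Proof of Theorem \ref{thm_structure}}

Let $\eta=\eta(\epsilon/4)$, $C=1/(\rho_*\eta)$ and
\[
\cG_0=\{f:\ \sup_nP(|\Lambda_n(f)|>1)\le\eta^2\}.
\]
Every balanced covariate has a positive multiple in $\cG_0$.
For a uniformly balanced family, one multiplier works for all members.
It therefore suffices to represent the members of $\cG_0$ with $\|u_f\|\le2C$.

Convergence in $\Gamma$-probability is given by a separable pseudometric, so we may choose a sequence $f_1,f_2,\dots$ dense in $\cG_0$.
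For each $m$, choose $b$ with $\Gamma(\max_{j\le m}|f_j|>b)\le\epsilon/4$, and apply Theorem \ref{thm_finite} with $M=1$ and $n$ large.
We obtain sets $A_m$ with
\[
\Gamma(A_m)\ge1-\epsilon/2,\qquad\gamma(\{f_j\I_{A_m}:j\le m\})\le C .
\]
By Lemma \ref{lem_mazur}, there are convex combinations $w_l$ of $\{\I_{A_m}:m\ge l\}$ that converge a.e.\ to a function $w$ with $0\le w\le1$ and $\int w\,d\Gamma\ge1-\epsilon/2$.
Let $A$ be the set on which $w_l$ converges to a limit of at least $1/2$.
Markov's inequality applied to $1-w$ gives $\Gamma(A)\ge1-\epsilon$.

For $l\ge m$, convexity gives $\gamma(\{f_jw_l:j\le m\})\le C$.
Let $l\to\infty$ and divide the columns by $w$.
By Lemma \ref{lem_gamma}, $\gamma(\{f_j:j\ge1\};A)\le2C$, and there is a measurable $\phi:\cX\to\ell^2$ realizing this bound.
Each $f\in\cG_0$ is the a.e.\ limit of a sequence taken from the $f_j$.
Lemma \ref{lem_gamma}(c) provides $u_f$. \qed

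\section{Proofs for Randomization Procedures without the Shift}\label{app_procedure}

\subsection{Proof of Lemma \ref{lem_walk}}

The rule and the argument are those of (\cite{adenali}).
Start with three jointly Gaussian isonormal processes $\xi_1,\xi_2,\xi_3$ whose sum is zero.
When $v$ arrives, put
\[
p_j^\pm=\tfrac13\min\{1,\exp(\mp\xi_j(v)-\|v\|^2/2)\}.
\]
Since $\|v\|\le1$, we have $p_j^\pm\le1/3\le p_j^++p_j^-$.
Lemma 6 of (\cite{adenali}) states that, under these inequalities, one can draw $(d_1,d_2,d_3)\in\{-1,0,1\}^3$ with $P(d_j=\pm1)=p_j^\pm$ and $d_1+d_2+d_3\in\{-1,1\}$.
Output this sum, and replace each $\xi_j$ by $\xi_j+d_j\ip{v}{\cdot}$.

Fix $n$ and $u$.
On the finite-dimensional span of $u,v_1,\dots,v_n$, each $\xi_j$ starts as a standard Gaussian vector, and each update is a Metropolis step that preserves this law.
Therefore $\sum_{i\le n}\sigma_i\ip{u}{v_i}$, which equals the current value of $\sum_j\xi_j(u)$, is a sum of three $\mathcal N(0,\|u\|^2)$ variables.
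H\"older's inequality gives the bound. \qed

\subsection{Proof of Theorem \ref{thm_procedure}}

\textbf{Finite-Sample Bounds}

Let $z=\sqrt2\,\big(u,\sum_{i\le n}(y_i-\ip{u}{\phi(x_i)})\mathbf e_i\big)$.
Then $\ip{z}{v_i}=y_i$ for $i\le n$, and $\|z\|^2=2Q$.
Let $r_i$ be the initial rounding for unit $i$.
Let $J_k$ be the set of units $i\le n$ submitted to copy $k$, with signs $\sigma_{ik}$.
Then
\[
\sum_{i\le n}(T_i-\rho)y_i=\sum_{i\le n}(r_i-\rho)\ip{z}{v_i}+\sum_{k=1}^{k_n}2^{-k}\sum_{i\in J_k}\sigma_{ik}\ip{z}{v_i}.
\]
The input to copy $k$ is determined by the initial roundings and the copies with larger indices.
We can thus integrate out copies $1,2,\dots,k_n$ in this order, using Lemma \ref{lem_walk} each time.
This bounds their contribution to the moment generating function by
\[
\exp\Big(\tfrac92\lambda^2\|z\|^2\sum_{k\ge1}4^{-k}\Big)=\exp\big(\tfrac32\lambda^2\|z\|^2\big).
\]
The variables $r_i-\rho$ are independent and centered, with range at most $1/(2i)$.
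By Hoeffding's lemma, they contribute at most $\exp(\lambda^2\|z\|^2\sum_ii^{-2}/32)$.
The product is at most $\exp(2\lambda^2\|z\|^2)=\exp(4\lambda^2Q)$.

Expansion at $\lambda=0$ shows that the sum has mean zero and second moment at most $8Q$.
Taking $y=(0,\dots,0,1)$ gives $\E T_n=\rho$ for every covariate sequence, so the procedure is exact.

\medskip\noindent\textbf{Asymptotic Normality}

For $f\in L^2(\Gamma)$ and any $u$, \eqref{eq_ridge} gives
\begin{equation}\label{eq_population}
\E\Lambda_n(f)^2\le8\big(\|u\|^2+n\|f-\ip{u}{\phi}\|_\Gamma^2\big).
\end{equation}
By density, $\Lambda_n(f)=o_P(\sqrt n)$.
By truncation, $\Lambda_n(f)=o_P(n)$ for every $f\in L^1(\Gamma)$.

Put $\tilde Y=Y-\E[Y\mid X]$ and $\tilde Z=Z-\E[Z\mid X]$.
Up to $o_P(1)$, the left side of \eqref{eq_clt} is
\[
\frac1{\sqrt n}\sum_{i\le n}\big[(T_i-\rho)\tilde Y_i+\tilde Z_i\big]+\frac1{\sqrt n}\sum_{i\le n}\big(\E[Z_i\mid X_i]-\E Z\big).
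\]
Given all covariates and assignments, the terms of the first sum are independent and centered, with variances
\[
(T_i-\rho)^2\var(Y_i\mid X_i)+2(T_i-\rho)\cov(Y_i,Z_i\mid X_i)+\var(Z_i\mid X_i).
\]
Since $(T_i-\rho)^2=\rho(1-\rho)+(1-2\rho)(T_i-\rho)$, the average of these variances converges in probability to $\rho(1-\rho)\E\var(Y\mid X)+\E\var(Z\mid X)$.
The terms are dominated by the i.i.d.\ square-integrable variables $|\tilde Y_i|+|\tilde Z_i|$, so the conditional Lindeberg condition holds in probability.
Hence the conditional characteristic function of the first sum converges in probability to the corresponding Gaussian one.
The second sum is a function of the covariates and converges to $\mathcal N(0,\var\E[Z\mid X])$.
Multiplying the characteristic functions proves \eqref{eq_clt}. \qed

\subsection{Choice of the Feature Map}

\begin{lemma}\label{lem_feature}
Suppose $g=\gamma_n(\cG)<\infty$.
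For every $\Gamma$, there is a measurable $\phi:\cX\to\ell^2$ with $\|\phi\|\le1$ such that each $f\in\cG$ has a vector $u_f$ with
\[
\|u_f\|\le4g,\qquad\|f-\ip{u_f}{\phi}\|_\Gamma\le10g/\sqrt n .
\]
\end{lemma}

\begin{proof}
All members of $\cG$ are bounded by $g$, so we may assume $g>0$.
Put $\Delta=g/\sqrt n$.
In the first two steps, $\cX$ and $\cG$ are finite, $\Gamma$ has full support, and we use only that $\gamma_n(\cG)\le g$.

\emph{Step 1: features bounded on average.}
Let $\nu$ be any distribution on $\cX$, and work in $L^2(w)$ with $w=(\Gamma+\nu)/2$.
Starting from $S_0=0$, put $S_i=S_{i-1}+f_i\otimes f_i$, where $f_i\in\cG$ is chosen to maximize $\tr S_i^{1/2}$.
Because $\gamma(\{f_1,\dots,f_n\})\le g$, the matrix $(f_i(x)\sqrt{w(x)})_{i,x}$ is a product of two matrices with Frobenius norms at most $g\sqrt n$ and $1$.
Its nuclear norm $\tr S_n^{1/2}$ is therefore at most $g\sqrt n=n\Delta$.
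One of the $n$ increments is then at most $\Delta$.
So, for some $i\le n$, the operator $S=S_{i-1}$ satisfies
\[
\tr S^{1/2}\le n\Delta,\qquad\tr(S+f\otimes f)^{1/2}-\tr S^{1/2}\le\Delta\quad\text{for all }f\in\cG .
\]

Fix $f\in\cG$, and let $\omega(s)=\ip{f}{(S+s^2)^{-1}f}$, which is nonincreasing in $s>0$.
The identity $\int_0^\infty\log(1+r^2/s^2)\,ds=\pi r$ for $r\ge0$ and the matrix determinant lemma give
\[
\int_0^\infty\log(1+\omega(s))\,ds\le\pi\Delta .
\]
Since $5\log2>\pi$, it follows that $\omega(5\Delta)\le1$.
Since $\log(1+\omega)\ge\omega\log2$ on $[0,1]$, we then have $\int_{5\Delta}^\infty\omega(s)\,ds\le5\Delta$.
Put $R=S^{1/2}$ and $z=(R+5\Delta)^{-1}f$.
Using $(r^2+s^2)^{-1}\ge(r+s)^{-2}$ at each eigenvalue $r$ of $R$, we obtain
\[
\ip{z}{Rz}+5\Delta\|z\|^2=\ip{f}{(R+5\Delta)^{-1}f}\le\int_{5\Delta}^\infty\omega(s)\,ds\le5\Delta .
\]
Thus $f-Rz=5\Delta z$ has norm at most $5\Delta$ in $L^2(w)$, and at most $5\sqrt2\,\Delta\le8\Delta$ in $L^2(\Gamma)$.

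Let $(r_j,e_j)$ be orthonormal eigenpairs of $R$, and set
\[
\phi(x)=\big(\sqrt{r_j/(n\Delta)}\,e_j(x)\big)_j,\qquad u_f=\big(\sqrt{n\Delta r_j}\,\ip{z}{e_j}\big)_j .
\]
The map $\phi$ does not depend on $f$, and $\ip{u_f}{\phi}=Rz$.
Therefore
\begin{equation}\label{eq_good}
\|u_f\|^2\le5g^2,\qquad\|f-\ip{u_f}{\phi}\|_\Gamma\le8\Delta\qquad(f\in\cG).
\end{equation}
Moreover, $\sum_x\nu(x)\|\phi(x)\|^2\le2\tr R/(n\Delta)\le2$.

\emph{Step 2: features bounded everywhere.}
Let $\mathcal D\subset\R^{\cX}$ be the set of vectors $(\|\phi(x)\|^2)_x$ over all $\phi$ for which \eqref{eq_good} can be satisfied.
This set is convex: take the direct sum of two feature maps, and of their coefficient vectors, with weights $\sqrt\alpha$ and $\sqrt{1-\alpha}$.
Suppose $\mathcal D$ were disjoint from $\{d:\max_xd(x)<3\}$.
A separating hyperplane would give a distribution $\nu$ with $\sum_x\nu(x)d(x)\ge3$ on $\mathcal D$, contrary to Step 1.
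Hence there are functions $\tilde f=\ip{u_f}{\phi}$ with $\gamma(\{\tilde f:f\in\cG\})\le\sqrt{15}\,g\le4g$ and $\|f-\tilde f\|_\Gamma\le8\Delta$.

\emph{Step 3: the general case.}
Choose a sequence $f_1,f_2,\dots$ that is dense in $\cG$ for $\|\cdot\|_\Gamma$.
For each $m$, partition $\cX$ into finitely many measurable cells on which $f_1,\dots,f_m$ each vary by at most $\Delta$.
Choose a point in each cell of positive probability, and apply Step 2 to these points with the cell probabilities.
Extend the resulting functions as constants on those cells and as zero elsewhere.
This gives $\tilde f_{j,m}$ with
\[
\gamma(\{\tilde f_{j,m}:j\le m\})\le4g,\qquad\|f_j-\tilde f_{j,m}\|_\Gamma\le9\Delta\quad(j\le m).
\]
Put $\tilde f_{j,m}=0$ for $j>m$, and apply Lemma \ref{lem_mazur} to the bounded sequence $(2^{-j}\tilde f_{j,m})_j$, $m\ge1$.
By convexity and Lemma \ref{lem_gamma}(b), the limit functions $\tilde f_j$ satisfy $\|f_j-\tilde f_j\|_\Gamma\le9\Delta$, and $\gamma(\{\tilde f_j\};A)\le4g$ on a set $A$ of full measure.
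Lemma \ref{lem_gamma}(c) provides $\phi$.
Finally, each $f\in\cG$ is within $\Delta$ of some $f_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_minimax}}

\textbf{Upper Bound}

Use the feature map of Lemma \ref{lem_feature}.
Inequality \eqref{eq_population} does not require density.
For $k\le n$, it gives
\[
\E\Lambda_k(f)^2\le8(16+100)\gamma_n(\cG)^2\le31^2\gamma_n(\cG)^2 .
\]
Chebyshev's inequality gives the bound on $M_n(\cG,\delta)$.

\medskip\noindent\textbf{Lower Bound}

Take any finite $M>M_n(\cG,\delta)$.
First let $\Gamma$ be the point mass at $x$, and let $N$ be an independent uniform index in $\{0,\dots,n-1\}$.
For each $f\in\cG$, both $|\Lambda_N(f)|$ and $|\Lambda_{N+1}(f)|$ are at most $M$ with probability at least $1-2\delta>0$.
Since $|\Lambda_{N+1}(f)-\Lambda_N(f)|\ge\rho_*|f(x)|$, it follows that
\begin{equation}\label{eq_sup}
\gamma_1(\cG)=\sup_{f,x}|f(x)|\le b:=2M/\rho_* .
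\end{equation}

Put $l=\lceil\log(\pi/\eta_0+2\pi/\rho_*)\rceil$, $m=\max\{1,\lfloor n/l\rfloor\}$ and $C=M/(\rho_*\eta_0)$.
We claim that $\gamma_m(\cG)\le2C$.
For $m=1$, this follows from \eqref{eq_sup}.
Otherwise $n\ge ml$.
Fix a subfamily $\cG'$ with at most $m$ members and a finite set $S\subset\cX$.
Call $A\subset S$ good if $\gamma(\cG';A)\le C$.
By Theorem \ref{thm_finite} with $\epsilon=1/2$, every distribution on $S$ gives probability at least $1/2$ to some good set.
By von Neumann's minimax theorem, some convex combination $w$ of indicators of good sets satisfies $w\ge1/2$ throughout $S$.
Convexity gives $\gamma(\{fw:f\in\cG'\};S)\le C$, and division by $w$ gives $\gamma(\cG';S)\le2C$.
The claim follows from Lemma \ref{lem_gamma}(b).

Since $n\le2lm$, any $n$ members of $\cG$ can be split into at most $2l$ groups of size at most $m$.
Concatenating their feature maps gives $\gamma_n(\cG)\le\sqrt{2l}\,\gamma_m(\cG)$.
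The lower bound follows with $c_\rho=\rho_*\eta_0/\sqrt{8l}$. \qed

\subsection{Proofs of Corollaries \ref{cor_equivalence} and \ref{cor_trim}}

In Corollary \ref{cor_equivalence}, (A) implies (B) by Theorem \ref{thm_minimax}, and (C) clearly implies (A).
Assume (B), and apply Lemma \ref{lem_gamma}(c) to the countable subfamily in the definition of pointwise separability.
This gives a measurable $\phi$ with $\|\phi\|\le1$ that represents every $f\in\cG$ with $\|u_f\|\le\gamma(\cG)$.
Then \eqref{eq_ridge} with $Q=\|u_f\|^2$ and Chernoff's bound give (C).

In Corollary \ref{cor_trim}, (B) clearly implies (A).
If (C) holds, take $A=\{\|\phi\|\le R\}$ with $R$ large, and use the feature map $\phi\I_A/R$ to obtain (B).
Now assume (A).
Apply Theorem \ref{thm_structure} to the trimmed families, and intersect its sets with the trimming sets.
We obtain sets $A_k$ with $\Gamma(A_k)\to1$, on which $f=\ip{u_{f,k}}{\phi_k}$ a.e., with $\|u_{f,k}\|\le C_k$ for positive constants $C_k$.
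Let $B_k=A_k\setminus\bigcup_{j<k}A_j$.
Then (C) holds with $\phi=(2^kC_k\phi_k\I_{B_k})_{k\ge1}$ and $u_f=(2^{-k}u_{f,k}/C_k)_{k\ge1}$. \qed

\section{Proofs for the Applications}

We use Bessel's inequality in the following form.
If $\{e_k\}$ is orthonormal under a probability measure $\mu$ and $\varphi$ is a measurable $\ell^2$-valued map with $\|\varphi\|\le1$, then
\begin{equation}\label{eq_bessel}
w_k=\int_A\varphi\,\bar e_k\,d\mu\qquad\text{satisfies}\qquad\sum_k\|w_k\|^2\le1 .
\end{equation}
This follows by applying the scalar inequality to each coordinate of $\varphi\I_A$.

\subsection{Proof of Theorem \ref{thm_smooth}}

Suppose $s>p/2$, and choose $r\in(p/2,s)$.
Each $f\in C^s$ extends to a compactly supported function of the same smoothness on $\R^p$, and this extension belongs to the Sobolev space $H^r(\R^p)$.
That space is a separable reproducing kernel Hilbert space with a bounded continuous kernel.
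Theorem \ref{thm_procedure}, applied to its normalized feature map, proves sufficiency.

Conversely, suppose a procedure balances all of $C^s$.
In Theorem \ref{thm_structure}, choose $\epsilon$ smaller than the mass of the absolutely continuous part of $\Gamma$.
Intersect $A$ with the set where the density of that part is positive.
Then $A$ has positive Lebesgue measure $|A|$, and the representations hold Lebesgue-a.e.\ on $A$.
Let $u_f$ be the representing vector of least norm for Lebesgue-a.e.\ equality on $A$.
The map $f\mapsto u_f$ is linear and has closed graph, so $\|u_f\|\le C\|f\|_{C^s}$.

Apply this to the real and imaginary parts of $e_k(x)=\exp(2\pi\mathrm i\,k^Tx)$, $k\in\mathbb Z^p$.
With $w_k$ as in \eqref{eq_bessel} for $\varphi=\phi$ and Lebesgue measure, we obtain
\[
|A|=\int_Ae_k\bar e_k\,dx\le C'(1+\|k\|)^s\|w_k\| .
\]
Thus $\sum_{k\in\mathbb Z^p}(1+\|k\|)^{-2s}<\infty$, which means $s>p/2$. \qed

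\subsection{Proof of Theorem \ref{thm_kernel}}

Let $D=\sup_{k,x}|e_k(x)|\ge1$ and $\epsilon=1/(2D^2)$.
Whenever $\Gamma(A)\ge1-\epsilon$,
\begin{equation}\label{eq_half}
\int_Ae_k^2\,d\Gamma\ge1/2\qquad\text{for all }k .
\end{equation}

\noindent\textbf{Part (i)}

If the series converges, the feature map $(e_k/b_k)_k$ is bounded, and Theorem \ref{thm_procedure} applies after normalization.
Conversely, Theorem \ref{thm_structure} gives $e_k/b_k=\ip{u_k}{\varphi}$ a.e.\ on $A$, with $\|\varphi\|\le1$ and $\|u_k\|\le C$.
By \eqref{eq_half}, $1/(2b_k)\le\ip{u_k}{w_k}\le C\|w_k\|$.
Then \eqref{eq_bessel} gives $\sum_kb_k^{-2}\le4C^2$.

\medskip\noindent\textbf{Part (ii)}

Suppose $\tau=\sum_k\sqrt{\lambda_k}<\infty$, and run the procedure with feature map $(\lambda_k^{1/4}e_k)_k/(D\sqrt\tau)$.
By \eqref{eq_ridge}, $\E\Lambda_n(e_k)^2\le8D^2\tau\lambda_k^{-1/2}$.
Writing $\Lambda_n(\phi)$ for the imbalance vector, we get $\E\|\Lambda_n(\phi)\|^2\le8D^2\tau^2$.

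Conversely, let $\eta=\eta(\epsilon)$, and choose $M_0>0$ with $\sup_nP(\|\Lambda_n(\phi)\|>M_0)\le\eta^2/8$.
Put $M=\sqrt8M_0/\eta$ and $C=M/(\rho_*\eta)$.
Fix $m$, and write $f_a=\sum_{k\le m}a_k\sqrt{\lambda_k}e_k$ for $a\in\R^m$.
Let $\sigma$ be uniform on $\{-1,1\}^m$ and independent of the trial.
Chebyshev's inequality, conditional on the trial, gives for every $n$
\[
\E_\sigma\,q_n(f_\sigma,M)\le\eta^2/8+M_0^2/M^2=\eta^2/4 .
\]
So at least three quarters of the sign vectors have $q_n(f_\sigma,M)\le\eta^2$.
Choose $n$ large enough for Theorem \ref{thm_finite} to apply to $2^m$ functions bounded by $D\sum_{k\le m}\sqrt{\lambda_k}$.
We obtain a set $A$ with $\Gamma(A)\ge1-\epsilon$ and a measurable $\varphi$ with $\|\varphi\|\le1$.
On $A$, this map represents each of these $f_\sigma$ by a vector of norm at most $C$.

The vectors $a$ for which $f_a$ has a representation form a linear subspace of $\R^m$.
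It contains more than half of the sign vectors, so it is all of $\R^m$.
Taking representations of least norm gives a linear map $a\mapsto\sum_ka_ku_k$, with $\sqrt{\lambda_k}e_k=\ip{u_k}{\varphi}$ on $A$.
The variable $\Xi=\|\sum_k\sigma_ku_k\|^2$ satisfies $P(\Xi\le C^2)\ge3/4$ and $\E\Xi^2\le3(\E\Xi)^2$.
By the Paley--Zygmund inequality, $P(\Xi\ge\E\Xi/10)\ge0.27$.
The two events intersect, so $\sum_k\|u_k\|^2=\E\Xi\le10C^2$.
Finally, \eqref{eq_half} and \eqref{eq_bessel} give
\[
\frac12\sum_{k\le m}\sqrt{\lambda_k}\le\sum_{k\le m}\ip{u_k}{w_k}\le\sqrt{10}\,C .
\]
The constant $C$ does not depend on $m$. \qed

\subsection{Proof of Theorem \ref{thm_margins}}

A zero--one array is \emph{blocky} if its ones form a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets.
Beke et al.\ (\cite{beke}; see also \cite{levene}) proved that every idempotent Schur multiplier is a finite signed sum of contractive idempotent ones.
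The Schur multiplier norm equals $\gamma$ (\cite[Theorem 5.1]{pisier}), and the contractive idempotents are the blocky arrays (\cite{livshits,kp}).
Thus every zero--one array with countable index sets and finite $\gamma$ is a finite signed sum of blocky arrays.

Form the block-diagonal array whose blocks are all the finite zero--one matrices with $\gamma\le M/c_\rho$.
There are countably many blocks.
Factoring them in mutually orthogonal spaces shows that the whole array has $\gamma\le M/c_\rho$.
It is therefore a signed sum of some finite number $L(\rho,M)$ of blocky arrays.

If $\sup_nM_n(\cG,\delta_0)\le M$, then Theorem \ref{thm_minimax} shows that the matrix $(f(x))$ is one of the blocks.
Submatrices of blocky arrays are blocky, so this matrix is a signed sum of $L(\rho,M)$ blocky matrices.
The column sets of a blocky matrix, together with the remaining columns, form a factor.
Each row of that matrix is the indicator of a margin of the factor.
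This proves the first statement.

For the converse, let $\phi(x)$ list the indicators of all cells of the $L$ factors, divided by $\sqrt L$.
Then $\|\phi\|=1$, and each $f\in\cG$ is represented with $\|u_f\|\le L$.
Corollary \ref{cor_equivalence} applies. \qed

\section{Other Lemmas}

The facts in this section are standard; see (\cite{pisier,mnt}) for the factorization norm.
For a complex array, $\gamma$ is defined with complex Hilbert spaces.
For a real array the two definitions agree, since the real part of a complex inner product is a real inner product.

\begin{lemma}\label{lem_gamma}
\begin{enumerate}[label=(\alph*)]
\item The function $\gamma$ is subadditive and homogeneous, and it dominates the modulus of every entry.
For entrywise products, $\gamma(UV)\le\gamma(U)\gamma(V)$.
Also $\gamma(\Imag U)\le\gamma(U)$.
Multiplying the columns by scalars of modulus at most $c$ multiplies $\gamma$ by at most $c$.
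\item The value $\gamma(U)$ is the supremum of $\gamma$ over finite subarrays, and the infimum defining it is attained when finite.
The set $\{U:\gamma(U)\le C\}$ is closed under pointwise convergence.
\item Let $\cG$ be a countable family of covariates and $A$ a measurable set with $\gamma(\cG;A)\le C$.
Then the feature map can be chosen as a measurable map $\phi:\cX\to\ell^2$ that vanishes outside $A$.
If a sequence from $\cG$ converges pointwise to $f$ on $A'\subset A$, then $f=\ip{u}{\phi}$ on $A'$ for some $u$ with $\|u\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use weighted direct sums for subadditivity and tensor products for entrywise products.
The other statements follow from the Cauchy--Schwarz inequality, from taking real parts after multiplication by $-\mathrm i$, and from rescaling the vectors.

For (b), a factorization with bound $C$ exists exactly when there is a positive semidefinite kernel on the disjoint union of the row and column sets, with diagonal at most $C$ and off-diagonal block $U$.
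All entries of such a kernel are bounded by $C$.
Each constraint is closed and involves finitely many entries.
Tychonoff's theorem gives all three statements.

For (c), project $\phi(x)$ onto the closed span of the vectors $u_f$, and apply the Gram--Schmidt process to these vectors.
In the resulting basis, each coordinate of $\phi$ on $A$ is a finite linear combination of members of $\cG$, so it is measurable.
For the last statement, take a weak subsequential limit of the coefficient vectors.
\end{proof}

\begin{lemma}\label{lem_mazur}
If $h_1,h_2,\dots$ is a bounded sequence in $L^2(\Gamma;\ell^2)$, then there are finite convex combinations $\tilde h_l$ of $\{h_m:m\ge l\}$ that converge in norm and $\Gamma$-a.e.
\end{lemma}

\begin{proof}
Take a weakly convergent subsequence, apply Mazur's lemma to its tails, and pass to an a.e.\ convergent subsequence.
\end{proof}

\end{document}
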